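# Bias Priors Can Be Exploited in Polynomial Time in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Boone and Zhang (2024) for average-reward Markov decision processes (MDPs) accepts prior constraints $h^*(s)-h^*(s')\le c(s,s')$ on the optimal bias, but its regret bound does not depend on them. We show that every such prior of bounded span can be exploited in polynomial time, with only a polynomial loss relative to the best computationally unbounded learner.

Our algorithm is a black-box reduction to contextual bandits. It runs on a single trajectory, and its overhead depends on the number $S$ of states only through $\log S$ and a *width* of the prior. We prove that no learner avoids the width. For MDPs whose optimal action values are monotone in the state, we obtain regret $\widetilde O(T^{5/6})$ in time polynomial in $T$ and $\log S$.

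## 1 Introduction

In a weakly communicating MDP with $S$ states, $A$ actions and bias span at most $H$, the minimax regret after $T$ steps is of order $\sqrt{HSAT}$, up to logarithms and for large $T$ [11, 26]. Boone and Zhang [5] reached this rate in polynomial time with `PMEVI-DT`. Their algorithm also accepts a *bias prior*, that is, a set $\mathcal H$ defined by difference constraints and known to contain $h^*$. In their river-swim experiment, knowing that $h^*$ increases along the river helps considerably. Their theorem, however, is the same with or without the prior.

A prior cannot say which action is best. If states are drawn uniformly at every step and all have the same best mean reward, then $h^*$ is constant, yet there are still $S$ separate bandit problems to solve. What a prior might remove is the *additional* cost of not knowing the long-term value of states. To isolate that cost, suppose the one-step problem is easy, for instance because an optimal policy belongs to a given list $\Pi$. We would like a learner such that:

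1. its regret is polylogarithmic in $S$ whenever the prior makes this possible;
2. it needs no further assumption on the transitions, and no simulator;
3. it runs in polynomial time.

The monotone prior shows the difficulty. It allows a jump between any two neighboring states, so states cannot be merged in advance. Its Bellman rank can be of order $S$ (Section 5). For fixed $\epsilon$ and large $S$, its $\epsilon$-nets have $S^{\Omega(H/\epsilon)}$ elements, so enumerating candidate biases is too slow. This leads to our question:

> ***Can a polynomial-time learner extract from a bias prior essentially everything that an unbounded learner can?***

**Contributions.** The answer is yes, up to a polynomial. The *width* $d_\epsilon$ of a prior is the largest number of states whose biases it leaves free to move independently by $\epsilon$ (Definition 1). For the monotone prior, $d_\epsilon\le H/\epsilon$ for every $S$.

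**Theorem 1 (Informal).** *For every prior $\mathcal H$ of span at most $H$, every policy list $\Pi$ and every $\epsilon$, the algorithm `RLD` runs in polynomial time and has regret*
$$11\epsilon T+\widetilde O\big(H^3d_\epsilon^3A\log|\Pi|/\epsilon^2\big)$$
*whenever $h^*\in\mathcal H$ and $\pi^*\in\Pi$. Conversely, for every prior, some list of at most $d_\epsilon A$ policies forces regret $\widetilde\Omega\big(\min\{\epsilon T,\sqrt{d_\epsilon AT/H}\}\big)$ on every learner.*

Up to factors of $H$ and logarithms, the learning time of `RLD` is therefore at most the cube of the best possible one (Corollary 9). If the constraints bear on action values, no list is needed (Corollary 10). We do not claim that our exponents are optimal.

`RLD` (**R**eweighted **L**andmark **D**escent) gives up optimism. It represents the bias through a few random *landmark* states, so its estimate may fall below $h^*$. When the landmarks prove inadequate, the data already collected identify a set of small weight that contains a state which should have been a landmark. Doubling the weights on that set leads to adequate landmarks after $O(d_\epsilon\log S)$ attempts.

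**Related works.** Span constraints were made tractable in [10], and projections onto difference constraints are used in [27, 5]. Zamir, Zurek and Chen [25] reduced the lower-order terms of [5]. All these bounds are polynomial in $S$.

In large state spaces, knowing a class that contains the optimal value function is insufficient in general [23]. Even when it suffices statistically, learning can be computationally hard [15]. Positive results typically add low Bellman rank [13], deterministic dynamics with low eluder dimension [24], or a simulator with coverability [16]. Efficient algorithms exist for aggregated and Lipschitz values [9, 20], which correspond to symmetric constraints. Monotone projections are used in [12], with a guarantee of convergence in the limit. We are not aware of an earlier polynomial-time algorithm meeting (1) and (2) for general difference constraints.

| Method | Prior | Complexity term | Its size for monotone values | Tractable |
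|---|---|---|---|---|
| `PMEVI-DT` [5] | difference constraints | $S$ | $S$ | ✓ |
| `FOCUS` [25] | span bound | $S$ | $S$ | ✓ |
| Q-learning [9, 20] (episodic) | symmetric constraints | covering number | $S$ | ✓ |
| `OLIVE` [13] (episodic) | finite class | Bellman rank | up to $\Omega(S)$ | × |
| `RLD` (**this work**) | difference constraints | width | at most $H/\epsilon$ | ✓ |

Several of our tools are borrowed. The reweighting scheme is Clarkson's [7], analyzed with the $\epsilon$-net argument of [22]. Representing values as maxima of basis functions follows [1, 3]. Lowering a value after a batch of visits comes from Delayed Q-learning [21], and attaching an adversarial bandit to each value comes from V-learning [14]. The width is a scale-sensitive version of the tropical rank [8].

## 2 Preliminaries

**Average-reward MDPs.** The state space $\mathcal S$ has $S\ge2$ elements, and there are $A$ actions. Rewards lie in $[0,1]$ and have means $r(s,a)$, and the transition kernel is $p$. The MDP is weakly communicating. Hence there are a gain $g^*\in[0,1]$, a bias $h^*$ and a policy $\pi^*$ such that [18]
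$$g^*+h^*(s)=\max_a\{r(s,a)+p(s,a)h^*\}=r(s,\pi^*(s))+p(s,\pi^*(s))h^*.\tag{1}$$
The learner observes a single trajectory $(S_t,A_t,R_t)$. Its regret is $\mathrm{Reg}(T)=Tg^*-\sum_{t<T}R_t$. We write $\mathrm{sp}(u)=\max u-\min u$, and take $\epsilon,\delta\in(0,1]$ throughout.

**Bias priors.** A prior is a non-empty set
$$\mathcal H=\{h\in\mathbf R^{\mathcal S}:\ h(s)-h(s')\le c(s,s')\text{ for all }s,s'\},$$
where $c\le H$ for some $H\ge1$. After computing shortest paths, we may assume that $c(s,s)=0$ and that $c$ satisfies the triangle inequality. It may be asymmetric and take negative values.

The functions $c(\cdot,y)$ and $-c(y,\cdot)$ then belong to $\mathcal H$. Moreover, $\mathcal H$ is closed under pointwise maxima, pointwise minima, averages and the addition of constants.

**Definition 1 (Width).** The width $d_\epsilon$ is the largest size of a set $U\subseteq\mathcal S$ for which some $v\in\mathbf R^U$ satisfies
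$$v(s)-v(s')<c(s,s')-\epsilon\qquad\text{for all distinct }s,s'\in U.\tag{2}$$

If $c$ is a metric, $d_\epsilon$ is its packing number. If the prior forces $h$ to be non-decreasing along each of $k$ chains covering $\mathcal S$, then
$$d_\epsilon\le kH/\epsilon.\tag{3}$$
Indeed, by (2), $v$ increases by more than $\epsilon$ between consecutive elements of $U$ on a chain, and by less than $H-\epsilon$ from the first to the last.

**One-step learners.** A one-step learner `Bandit`$(n)$ plays at most $n$ rounds. In round $i$, it is shown a state $s_i$ and a function $u_i\in\mathcal H$, both chosen adaptively. It picks an action, the MDP produces a reward $R_i$ and a next state $s_i'$, and it receives the shaped reward [17]
$$Z_i=R_i+u_i(s_i')-u_i(s_i)\in[-H,H+1].$$
We say that it has *cost* $B\ge1$ if, for every $n\ge B$ and every stopping time $\tau\le n$, with probability at least $1-\delta/T$,
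$$\sum_{i\le\tau}\Big(r(s_i,\pi^*(s_i))+p(s_i,\pi^*(s_i))u_i-u_i(s_i)-Z_i\Big)\le(2H+1)\sqrt{Bn}.\tag{4}$$

The main example is `Exp4.P` [4, Theorem 2]. Given $N$ experts including the uniform one, and adaptively chosen payoffs in $[0,1]$, its regret after $n\ge A\log(N/\delta')$ rounds is at most $6\sqrt{An\log(N/\delta')}$ with probability $1-\delta'$. It takes $O(NA)$ time per round.

To obtain (4) when $\pi^*\in\Pi$, rescale the payoffs, set them to zero after $\tau$, and apply the Azuma–Hoeffding inequality to the payoffs of $\pi^*$. This gives
$$B=49A\log\big(2T(|\Pi|+1)/\delta\big).\tag{5}$$

## 3 Algorithm `RLD`

The algorithm takes an integer $d\ge d_\epsilon$ and sets
$$n=\Big\lceil\frac{B(2H+1)^2}{\epsilon^2}\Big\rceil,\qquad m=\Big\lceil3d\Big(2d\log\frac{5SH}{\epsilon}+\log\frac T\delta\Big)\Big\rceil,$$
$$K=\lfloor3d\log S\rfloor+1,\qquad C=\lceil36KmnH\rceil.$$
Time is divided into *phases*, each with a target gain $g$. A phase is divided into *episodes*, each with its own set $Y$ of landmarks. The algorithm stops at time $T$.

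---

**Algorithm 1:** `RLD`$(\mathcal H,\epsilon,d,T,\delta)$

Set $G\gets1$ and $\eta\gets1$. Repeat the following phase.

1. Set $g\gets G-\eta$, and $w(s)\gets1$ for all $s$.
2. Repeat the following episode.
   - Draw $m$ independent states with probabilities proportional to $w$. Let $Y$ be the set drawn.
   - Run $(u,\psi)\gets$ `Descent`$(Y,g)$.
   - Double $w$ on $W=\{s:\psi(s)>u(s)+6\epsilon\}$.
3. Interrupt step 2 as soon as $K$ episodes are complete (the target is *refuted*) or, failing that, the phase has lasted $C/\eta$ steps (the target is *held*).
4. If the target is refuted, set $G\gets g$ and $\eta\gets\min\{2\eta,1\}$. If it is held, set $\eta\gets\eta/2$.

---

**Algorithm 2:** `Descent`$(Y,g)$

Set $b_y\gets0$ for all $y\in Y$. At all times, $u=\max_{y\in Y}\{b_y-c(y,\cdot)\}$. At each time $t$:

1. Let $y$ be a landmark attaining the maximum at $S_t$. If $y$ has no open *trial*, open one with a fresh copy of `Bandit`$(n)$.
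2. Show $(S_t,u)$ to that copy, play its action, and give it $Z_t=R_t+u(S_{t+1})-u(S_t)$.
3. Let $I$ be the set of time steps of this trial so far. If $\sum_{i\in I}(g-Z_i)\ge11\epsilon n$, the trial *fails*. In that case close it, set $b_y\gets b_y-\epsilon$, and then set
$$\psi_y\gets b_y+\frac1{|I|}\sum_{i\in I}\big(c(\cdot,S_i)-c(y,S_i)\big).$$
If the trial does not fail and $|I|=n$, close it.
4. Once every landmark has had a failed trial, return $u$ and $\psi=\min_{y\in Y}\psi_y$.

---

We write $u_t$ for the function used at time $t$. The lemmas below are proved in Appendix A.

### 3.1 Descent on landmarks

A few well-placed landmarks are enough to represent any function in the prior.

**Lemma 2 (Skeleton).** *Every $h\in\mathcal H$ has a skeleton, meaning a set $U$ with $|U|\le d_\epsilon$ and*
$$h-2\epsilon\le\max_{y\in U}\{h(y)-c(y,\cdot)\}\le h.$$
*For every $u\in\mathcal H$, it satisfies $\max_U(h-u)\ge\max(h-u)-2\epsilon$.*

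We fix a skeleton $U^*$ of $h^*$, which the learner does not know. Whether or not $Y$ contains it, an episode earns nearly the target.

**Lemma 3 (Cost of an episode).** *An episode of length $\tau$, complete or not, satisfies*
$$\sum_t(g-R_t)\le11\epsilon\tau+36mnH.$$

### 3.2 Locating a missing landmark

The next lemma is the central step. Within an episode, $u$ only decreases, so a failed trial remains evidence against the *final* function $u$. This holds even if $u$ stopped being optimistic along the way.

**Lemma 4 (Localization).** *Consider a complete episode with $g\le g^*$ whose trials all satisfy (4). Then*
$$h^*\le\psi+\max(h^*-u)-9\epsilon,$$
*and consequently $W\cap U^*\ne\emptyset$.*

The set $W$ also has small weight. Both $u$ and $\psi$ belong to $\mathcal H$, and at every landmark
$$\psi(y)\le\psi_y(y)=b_y\le u(y).\tag{6}$$
The next lemma extends this inequality from the sample to most states. This step relies on the form of difference constraints: $u$ is built with maxima, while $\psi$ is built with averages and minima, and $\mathcal H$ is closed under all three.

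**Lemma 5 (Sampling).** *Let $Y$ consist of $m$ independent draws from a distribution $\mu$. With probability at least $1-\delta/T$, all $f,u\in\mathcal H$ with $f\le u$ on $Y$ satisfy $\mu(f>u+6\epsilon)\le1/(3d)$.*

### 3.3 Searching for the gain

Trying every target on a grid would cost a factor $1/\epsilon$. The step-size rule of Algorithm 1 costs only a logarithm.

**Lemma 6 (Gain search).** *Suppose that no target $g\le g^*$ is refuted, and that every phase of length $\tau$ satisfies $\sum_t(g-R_t)\le11\epsilon\tau+C$. Then*
$$\mathrm{Reg}(T)\le11\epsilon T+36C\log_2(4T).$$

## 4 Regret guarantees

**Assumption 1.** The prior is correct: $h^*\in\mathcal H$.

**Assumption 2.** The one-step learner has cost $B$.

**Theorem 7 (Main result).** *Let $d\ge d_\epsilon$. Under Assumptions 1 and 2, with probability at least $1-2\delta$, `RLD` satisfies*
$$\mathrm{Reg}(T)\le11\epsilon T+36C\log_2(4T)=11\epsilon T+O\Big(\frac{BH^3d^3}{\epsilon^2}\log^3\frac{SHT}{\epsilon\delta}\Big).$$
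*It uses $T$ rounds of the one-step learner and $O(S^3+T(S+m)\log S)$ further arithmetic operations.*

*Proof.* At most $T$ trials and $T$ episodes are started. Each trial satisfies (4), and each sample satisfies the conclusion of Lemma 5, with conditional probability at least $1-\delta/T$. We work on the event that all of them do, which has probability at least $1-2\delta$.

Consider a phase with $g\le g^*$, after $k$ complete episodes. By Lemma 4, each episode doubled the weight of some element of $U^*$. One of these elements therefore has weight at least $2^{k/d}$. By (6) and Lemma 5, each episode multiplied the total weight by at most $1+1/(3d)$. Hence
$$2^{k/d}\le Se^{k/(3d)}.$$
Since $\log2-\frac13>\frac13$, this gives $k\le3d\log S<K$. So the target is not refuted.

Every phase contains at most $K$ episodes, complete or not. Lemma 3 therefore provides the second hypothesis of Lemma 6, and the regret bound follows.

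It remains to count operations. Shortest paths take $O(S^3)$. Evaluating $u$ at one state takes $O(S)$, and drawing a sample takes $O(S+m\log S)$. A complete episode of length $\tau$ has $|Y|\le\tau$, so computing the $\psi_y$, $u$ and $W$ on all states takes $O(S\tau)$. ∎

The proof uses (1) only through the inequality $r(s,\pi^*(s))+p(s,\pi^*(s))h^*\ge g^*+h^*(s)$. If the prior is wrong, the bound still holds relative to any gain certified in this way by a function in $\mathcal H$ and a policy for which (4) holds.

We next show that the width is a cost for every prior and every learner. Call an MDP *compatible* with $(\mathcal H,\Pi)$ if it is weakly communicating and (1) has a solution with $h^*\in\mathcal H$ and $\pi^*\in\Pi$.

**Theorem 8 (Lower bound).** *Let $A\ge3$. For every prior, every $\epsilon$ and every $T$, there is a list $\Pi$ of at most $d_\epsilon A$ policies with the following property. For every learner, some compatible MDP and initial state give*
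$$\mathbf E[\mathrm{Reg}(T)]\ge\frac1{140}\min\Big\{\frac{\epsilon T}{\log_2(2d_\epsilon)},\ \sqrt{\frac{d_\epsilon AT}{H}}\Big\}.$$

The proof is in Appendix B. Together, the two theorems answer our question.

**Corollary 9 (No computational–statistical gap).** *Fix a prior, $A\ge3$ and $N\ge SA$. Suppose that for every list of at most $N$ policies, some learner with unlimited computation achieves*
$$\mathbf E[\mathrm{Reg}(T_*)]\le\frac{\epsilon T_*}{150\log_2(2S)}$$
*on all compatible MDPs, from every initial state. Then, for every such list, a polynomial-time learner that knows neither $T_*$ nor $d_\epsilon$ achieves $\mathrm{Reg}(T)\le12\epsilon T$ with probability $1-2\delta$, provided that*
$$T\ge C_0H^6T_*^3\log^4\frac{SNHT}{\epsilon\delta}.$$
*Here $C_0$ is a universal constant.*

*Proof.* Apply Theorem 8 at horizon $T_*$. Since $d_\epsilon\le S$, the first term of the minimum would contradict the hypothesis. So the second term is the smaller one, and it gives $d_\epsilon A\le\epsilon^2HT_*$.

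Run `RLD` with `Exp4.P` and with the largest $d$ such that $36C\log_2(4T)\le\epsilon T$. By (5), the condition on $T$ ensures that $d_\epsilon$ satisfies this inequality. Hence $d\ge d_\epsilon$, and Theorem 7 applies. Finally $m\le C\le T$, so the running time is polynomial in $S,A,N,T$. ∎

## 5 Illustrations

**Priors on action values.** Let $q^*(s,a)=r(s,a)+p(s,a)h^*$.

**Corollary 10.** *Suppose that $q^*$ belongs to a known prior on state-action pairs. Then the regret bound of Theorem 7 is achieved in polynomial time without any policy list, with $SA$ in place of $S$ and $B=1+\log(T/\delta)$.*

*Proof.* Consider the MDP whose states are the pairs $x=(s,a)$ and whose actions are the policies $\pi$. From $x$, it draws the reward and next state $s'$ of the original MDP, and moves to $(s',\pi(s'))$. Since $\max_aq^*(\cdot,a)=g^*+h^*$, this MDP satisfies (1) with gain $g^*$ and bias $q^*$.

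Let the one-step learner choose the policy that is greedy for $u_i$, which it only needs to evaluate at $s'$. No action has a larger expected payoff, so (4) follows from the Azuma–Hoeffding inequality. ∎

**Monotone MDPs.** For the monotone prior, the running time is also polylogarithmic in $S$.

**Corollary 11.** *Let $\mathcal S=\{1,\dots,S\}$. Suppose that $\mathrm{sp}(q^*)\le H$ and that $q^*(\cdot,a)$ is non-decreasing for each $a$. Then, with probability $1-2\delta$, `RLD` has regret*
$$O\big(H\sqrt A\,T^{5/6}\log^{2/3}(SAT/\delta)\big).$$
*It runs in time polynomial in $A$, $T$, $\log S$ and $\log(1/\delta)$.*

*Proof.* Take $c((s,a),(s',a'))=0$ if $a=a'$ and $s\le s'$, and $c=H$ otherwise. This satisfies the triangle inequality, and (3) allows $d=\lceil AH/\epsilon\rceil$. Corollary 10 gives regret
$$11\epsilon T+O\big(A^3H^6\epsilon^{-5}\log^4(SAHT/(\epsilon\delta))\big).$$
Choose $\epsilon=H\sqrt A\,T^{-1/6}\log^{2/3}(SAT/\delta)$. If this exceeds $1$, any behavior meets the bound.

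On each of the $A$ chains, $u$, $\psi$ and $w$ are step functions that jump only next to landmarks or visited pairs. They can be stored, updated and sampled as lists of intervals, and there are polynomially many such intervals. ∎

The hypothesis holds, for instance, when rewards are non-decreasing and transitions are stochastically non-decreasing in the state [18]. The corollary itself requires neither property. The optimal exponent lies between $3/4$ and $5/6$, as shown in Appendix B.

**Proposition 12.** *Let $A=3$, $H=1$, $T\ge2^{16}$ and $S\ge\sqrt T$. Every learner has expected regret $\Omega(T^{3/4}/\log^2T)$ on some MDP satisfying the hypotheses of Corollary 11.*

**Small width does not imply small Bellman rank.** On $\{1,\dots,S\}$, take three deterministic moves, blocked at the two ends: down with reward $\frac12$, up with reward $\frac12$, and up with reward $0$. Then $g^*=\frac12$ and $h^*=0$.

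For even $k$, consider the monotone candidate $h_k=\frac12\mathbf 1(s\ge k)$. Let $\pi_k$ take the rewarded move up below $k-1$, the unrewarded move up at $k-1$, and the move down from $k$ on. The Bellman error $g^*+h_k-r^{\pi_k}-P^{\pi_k}h_k$ equals $\frac12\mathbf 1(s=k)$. The stationary law of $\pi_k$ is uniform on $\{k-1,k\}$. The matrix of average Bellman errors is therefore $\frac14$ times the identity of order $\lfloor S/2\rfloor$.

**What remains open.** Our bounds match only up to a polynomial. In particular, when the prior is just a span bound, the width is $S$ and `PMEVI-DT` is better than `RLD`. We do not know whether the exact minimax rate of every prior can be reached in polynomial time.

# Appendix

## A Analysis of `RLD`

### A.1 Proof of Lemma 2, skeletons

For $y\ne s$, draw an arc $y\to s$ when $h(y)-c(y,s)\ge h(s)-\epsilon$. By the theorem of Chvátal and Lovász [6], every finite digraph has an independent set $U$ from which each vertex can be reached in at most two arcs.

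Independence means exactly that (2) holds with $v=h$. Hence $|U|\le d_\epsilon$. By the triangle inequality, every $s$ has some $y\in U$ with
$$h(y)-c(y,s)\ge h(s)-2\epsilon.$$
This is the lower bound. The upper bound holds because $h\in\mathcal H$.

If $u\in\mathcal H$, then $u(y)-c(y,s)\le u(s)$. Subtracting gives $(h-u)(y)\ge(h-u)(s)-2\epsilon$. ∎

### A.2 Proof of Lemma 3, cost of an episode

**(STEP 1) Counting failures.** While the episode runs, some landmark $y_0$ still has $b_{y_0}=0$. If $y$ attains the maximum at $s$, then
$$b_y\ge c(y,s)-c(y_0,s)\ge-c(y_0,y)\ge-H.$$
So each landmark has at most $H/\epsilon+1$ failed trials, and at most one unfinished trial. The total number $F$ of failed or unfinished trials is thus at most $3mH/\epsilon$.

**(STEP 2) Shaped rewards.** A trial that closes without failing has $n$ steps and contributes less than $11\epsilon n$ to $\sum_t(g-Z_t)$. Any other trial contributes at most $11\epsilon n+H+1$, since $g-Z_t\le H+1$. Hence
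$$\sum_t(g-Z_t)\le11\epsilon\tau+F(11\epsilon n+H+1).$$

**(STEP 3) Actual rewards.** Number the steps of the episode from $0$ to $\tau-1$. Then
$$\sum_t(Z_t-R_t)=u_\tau(S_\tau)-u_0(S_0)+\sum_t(u_t-u_{t+1})(S_{t+1})\le H+\epsilon F.$$
Here we used that $u_\tau\le u_0$, that $\mathrm{sp}(u_0)\le H$, and that each failure lowers $u$ by at most $\epsilon$.

Adding the two bounds and using $2H+2\le\epsilon n$, we get
$$\sum_t(g-R_t)\le11\epsilon\tau+\frac{3mH}{\epsilon}(11\epsilon n+2H+2)\le11\epsilon\tau+36mnH.\qquad∎$$

### A.3 Proof of Lemma 4, localization

Let $u$ and $(b_y)$ denote the final values, and put $\lambda=\max(h^*-u)$. Fix a landmark $y$, and let $I$ be the time steps of its last failed trial.

**(STEP 1) Comparison with the optimal action.** For $t\in I$, we have $u_t\ge u\ge h^*-\lambda$. By (1) and $g\le g^*$,
$$r(S_t,\pi^*(S_t))+p(S_t,\pi^*(S_t))u_t\ge g+h^*(S_t)-\lambda.$$
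The right-hand side of (4) is at most $\epsilon n$, and the trial failed. Therefore
$$11\epsilon n\le\sum_{t\in I}(g-Z_t)\le\epsilon n+\sum_{t\in I}\big(u_t(S_t)-h^*(S_t)+\lambda\big).\tag{7}$$

**(STEP 2) Extension to every state.** During this trial the coefficient of $y$ was $b_y+\epsilon$, so $u_t(S_t)=b_y+\epsilon-c(y,S_t)$. For any state $z$, the prior gives $h^*(S_t)\ge h^*(z)-c(z,S_t)$. Substituting both into (7) yields
$$10\epsilon n\le|I|\big(\psi_y(z)+\epsilon-h^*(z)+\lambda\big).$$
Since $1\le|I|\le n$, it follows that $h^*(z)\le\psi_y(z)+\lambda-9\epsilon$. Minimizing over $y$ proves the first claim.

**(STEP 3) Conclusion.** By Lemma 2, some $z\in U^*$ has $h^*(z)\ge u(z)+\lambda-2\epsilon$. The first claim then gives $\psi(z)\ge u(z)+7\epsilon$, so $z\in W$. ∎

### A.4 Proof of Lemma 5, sampling

**(STEP 1) A net.** Take $h\in\mathcal H$ with values in $[-H,2H]$. In Lemma 2, round the coefficients $h(y)$ down to multiples of $\epsilon$. This produces a function $h'$ with $h-3\epsilon\le h'\le h$. All such $h'$ lie in a fixed set $\mathcal N$ of size at most $(5SH/\epsilon)^d$. The algorithm never constructs $\mathcal N$.

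A fixed set of measure greater than $1/(3d)$ is missed by $Y$ with probability at most $e^{-m/(3d)}$. By the choice of $m$, we have $|\mathcal N|^2e^{-m/(3d)}\le\delta/T$. So, with probability at least $1-\delta/T$, the sample meets every set $\{f'>u'+3\epsilon\}$ with $f',u'\in\mathcal N$ whose measure exceeds $1/(3d)$. We work on this event.

**(STEP 2) Approximation.** Let $f,u\in\mathcal H$ satisfy $f\le u$ on $Y$. We may assume that $\{f>u+6\epsilon\}$ is non-empty. Shift both functions by the same constant so that $\min u=0$. Then $f$ is positive somewhere and at most $H$ on $Y$, so its values lie in $[-H,2H]$.

The approximations $f',u'$ satisfy
$$\{f>u+6\epsilon\}\subseteq\{f'>u'+3\epsilon\}\subseteq\{f>u\}.$$
The last set misses $Y$, so the middle set has measure at most $1/(3d)$. ∎

### A.5 Proof of Lemma 6, gain search

The gap $\gamma=G-g^*$ is non-increasing, and it stays non-negative by hypothesis. Define the *excess* of a phase of length $\tau$ as $\sum_t(g^*-11\epsilon-R_t)$. It is at most $(\eta-\gamma)\tau+C$. So every phase has excess at most $2C$, and a held phase has excess at most $2C-\gamma C/\eta$.

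**(STEP 1) Pairing phases.** When $\eta=1$, the target is at most $0$ and cannot be refuted. Thus $\eta$ moves on $\{1,\frac12,\frac14,\dots\}$, one level down after a held phase and one level up after a refuted phase.

Pair each refuted phase at level $\eta$ with the latest earlier held phase at level $2\eta$. Crossings between two adjacent levels alternate in direction, so these pairs are disjoint. The unpaired phases are the last one and at most one held phase per level.

**(STEP 2) Excess of the pairs.** Consider a pair whose refuted phase has level $\eta$ and starts with gap $\gamma$. Its total excess is at most $4C-\gamma C/(2\eta)$, which is positive only if $\gamma<8\eta$. Each refutation at level $\eta$ lowers the gap by $\eta$, so this occurs at most $8$ times per level. Together with its unpaired held phase, each level contributes at most $34C$.

**(STEP 3) Counting levels.** A level $\eta<1$ is reached only after a held phase of length $C/(2\eta)\le T$. There are therefore at most $\log_2(4T)$ levels. The total excess is at most $34C\log_2(4T)+2C$. ∎

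## B Lower bounds

### B.1 Two ingredients

All rewards in this section are Bernoulli. The first ingredient is the standard change-of-measure argument [2, 19].

**Lemma 13.** *Let $E_1,\dots,E_J$ be disjoint sets of state-action pairs. Let model $j$ be obtained from a base model by raising the mean rewards on $E_j$ by $\Delta$, with these means in $[\frac14,\frac34]$ in both models. Then, for every learner,*
$$\frac1J\sum_j\mathbf P_j\big((S_t,A_t)\in E_j\big)\le\frac1J+2\Delta\sqrt{t/J}.$$

*Proof.* Let $N_j$ count the plays in $E_j$ before time $t$. The relative entropy between the histories under the base model and under model $j$ is at most $\frac{16}3\Delta^2\mathbf E_0N_j$. By Pinsker's inequality, their total variation distance is at most $2\Delta\sqrt{\mathbf E_0N_j}$. Average over $j$, using $\sum_jN_j\le t$ and Jensen's inequality. ∎

The second ingredient is a complete binary *tree* with $k=2^\ell$ leaves and the following actions:

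- Action $0$ leads to the root from every node.
- At an internal node, action $1$ leads to the left child and every action $a\ge2$ to the right child.
- At a leaf, the non-zero actions stay in place. We call them *arms*.

We write $x^a$ for the successor of $x$ under $a$, and $\mathrm{dist}(x,i)$ for the number of steps needed to reach leaf $i$ from $x$. We write $x\preceq i$ if $x$ is $i$ or one of its ancestors. Then $\mathrm{dist}(x,i)\le\ell$ if $x\preceq i$, and $\mathrm{dist}(x,i)=\ell+1$ otherwise.

### B.2 Proof of Theorem 8, necessity of the width

**(STEP 1) Placing the tree.** Take $U$ and $v$ as in Definition 1. Since $\mathrm{sp}(v)\le H$, at least $d_\epsilon/(3H)$ states of $U$ have their $v$-values in a common interval of length $\frac12$. Build the largest possible tree on these states, with a minimizer of $v$ among them as its root. It has $k\ge d_\epsilon/(12H)$ leaves, and $\ell+1\le\log_2(2d_\epsilon)$.

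The number of arms is $J=k(A-1)\ge\max\{2,d_\epsilon A/(18H)\}$. Set
$$\Delta=\frac18\min\Big\{\frac{\epsilon}{\ell+1},\sqrt{\frac JT}\Big\}.$$

**(STEP 2) The models.** In the base model, $r(x,a)=\frac12+v(x)-v(x^a)$. In model $j$, arm $j$ earns an extra $\Delta$. If this arm is at leaf $i$, then (1) holds on the tree with
$$g^*=\tfrac12+\Delta,\qquad h^*(x)=v(x)-\Delta\,\mathrm{dist}(x,i).$$
Because $\Delta(\ell+1)\le\epsilon$, inequality (2) shows that $h^*$ satisfies the prior's constraints on the tree. Hence $\max_x\{h^*(x)-c(x,\cdot)\}$ extends it to a member of $\mathcal H$.

At a state $z$ outside the tree, let every action move to the root with probability $1/(4H)$ and stay at $z$ otherwise. Give it the mean reward
$$g^*+\frac{h^*(z)-h^*(\mathrm{root})}{4H}\in[0,1].$$
Then (1) holds at $z$, and $z$ is transient under every policy. So the MDP is weakly communicating. Let $\Pi$ contain one policy $\pi^*$ for each of the $J$ models.

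**(STEP 3) Regret.** Start at the root, so that the trajectory stays in the tree. The $v$-terms of the mean rewards sum to $v(\mathrm{root})-v(S_T)\le0$. In model $j$, the expected regret is therefore at least $\Delta$ times the expected number of steps at which arm $j$ is not played.

By Lemma 13, this number is at least $T/4$ on average over $j$. So some model has expected regret at least $\Delta T/4$. The claim follows because $32\sqrt{18}<140$. ∎

### B.3 Proof of Proposition 12, monotone MDPs

Let $k=2^\ell$ be the largest power of two not exceeding $T^{1/4}$, so that $k\ge16$. Set
$$\Delta=\frac{k}{100(\ell+2)^2\sqrt T},\qquad\theta=(\ell+2)\Delta,\qquad\beta=\frac{k}{16T},\qquad\rho=1-\beta.$$

**(STEP 1) The models.** Take $k/2$ copies of the tree, with states $(x,j)$. At each step, with probability $\beta$, the state *jumps* to the root of the next copy, cyclically. Otherwise it moves within its copy.

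Draw distinct leaves $i_1,\dots,i_{k/2}$ uniformly at random. In copy $j$, call the arms at leaf $i_j$ *good*. Order the nodes of the tree with the root first, and order the states $(x,j)$ lexicographically. Let $L(x)$ be the number of leaves $i$ with $x\preceq i$, and define
$$v(x,j)=\theta\Big(\sum_{x'<x}L(x')+\#\{j'<j:x\preceq i_{j'}\}\Big).$$
Then $0\le v\le\theta k(\ell+1)\le\frac1{100}$. The mean rewards are
$$r(s,a)=\tfrac12+\Delta\mathbf 1((s,a)\text{ is good})+v(s)-p(s,a)v.$$

This uses at most $k^2\le S$ states. Place the remaining states at the top of the order, with the same reward and transition laws as the last state. They are transient and have the same action values as that state.

**(STEP 2) Monotonicity.** Let
$$y_j(x)=\frac\Delta\beta\big(\rho^{\mathrm{dist}(x,i_j)}-\rho^{\ell+1}\big).$$
This function takes values in $[0,(\ell+1)\Delta]$, vanishes unless $x\preceq i_j$, and equals $\Delta\rho^\ell$ at the root. Substituting into (1) gives $g^*=\frac12+\Delta\rho^\ell$, $h^*(x,j)=v(x,j)+y_j(x)$, and
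$$q^*((x,j),a)=\tfrac12+\beta\Delta\rho^\ell+v(x,j)+\big[\Delta\mathbf 1(\text{good})+\rho\,y_j(x^a)\big].$$
For $a=0$, the bracket is constant. For $a\ne0$, it lies in $[0,\theta\mathbf 1(x\preceq i_j)]$.

From $(x,j)$ to the next state in the order, $v$ increases by at least $\theta\mathbf 1(x\preceq i_j)$. For $j=k/2$, this uses the fact that the leaves $i_1,\dots,i_{k/2}$ are distinct. Thus every $q^*(\cdot,a)$ is non-decreasing. The same formula gives $\mathrm{sp}(q^*)\le1$.

**(STEP 3) Regret.** Start at the root of the first copy, where $v=0$. The $v$-terms telescope in expectation, so
$$\mathbf E[\mathrm{Reg}(T)]\ge\Delta\sum_{t<T}\big(\rho^\ell-\mathbf P(\text{a good arm is played at time }t)\big).$$
We have $\rho^\ell\ge1-\beta\ell\ge\frac78$. By Markov's inequality, the probability of at least $k/2$ jumps is at most $2\beta T/k=\frac18$.

The jump times are independent of the leaves and of the learner, so we may condition on them. Until the first arrival in copy $j$, the law of the history depends on the leaves only through $i_1,\dots,i_{j-1}$. Given that history and those leaves, $i_j$ is uniform over more than $k/2$ leaves.

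During the first visit to copy $j$, these possibilities differ only in which arms are good. Lemma 13 therefore applies, with $t$ replaced by the time since the last jump. That time has mean at most $1/\beta$. By Jensen's inequality,
$$\mathbf P(\text{a good arm is played at time }t)\le\frac18+\frac2k+2\Delta\sqrt{\frac2{\beta k}}\le\frac38.$$
Averaged over the leaves, the expected regret is at least $\Delta T/2=\Omega(T^{3/4}/\log^2T)$. ∎
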